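# Sample Approximations with the Optimal Number of Scenarios for a Bilevel Stochastic Problem with Quantile Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a bilevel linear problem with quantile criterion in which a random vector is added to the coefficients of the Follower's objective function and the feasible sets of both players are bounded polyhedra. Its sample average approximation is known to converge for all but countably many reliability levels. We show that a large sample can be replaced by $N$ of its points, suitably weighted, so that convergence is preserved and the error in the optimal value at almost every level is $N^{-1}$ up to a power of $\ln N$. To each instance we assign an integer $\kappa$ that does not exceed the dimension of the Leader's feasible set. We then find the best accuracy with which $N$ weighted scenarios from the support of the distribution can approximate the probability function, uniformly in the strategy and the loss threshold. In the worst case over absolutely continuous distributions, its exact order is $N^{-1}$ for $\kappa=1$ and $N^{-1}(\ln N)^{\kappa-1/2}$ for $\kappa\ge2$. For $\kappa=0$, a bounded number of scenarios gives zero error. The constants depend on the instance. The saving is in the size of the approximating problem and not in the number of observations.

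Keywords: *stochastic programming, bilevel problem, quantile criterion, sample approximation, scenario reduction, discrepancy*

## INTRODUCTION

A bilevel problem describes a Leader who must anticipate the optimal reply of a Follower [1]. If the reply depends on random factors, the Leader may minimize the loss that can be guaranteed with a prescribed probability. This leads to the quantile criterion [2].

In [3], Ivanov studied such a problem with a linear Follower whose objective coefficients are random. Using the general theorem of [4], he proved that the sample average approximation converges, in value and in strategy, for all but countably many reliability levels. Sample approximations of probabilistic constraints, including those with a shifted level, are treated in [5, 6], and further bilevel models in [7, 8]. Rates for sample approximations without smoothness are obtained in [9]. With $N$ independent, equally weighted scenarios, the error in a probability is of order $N^{-1/2}$. This is costly, since the mixed integer reformulations of such problems have binary variables for every scenario [10].

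Selecting and reweighting scenarios with respect to discrepancy distances was proposed in [11]. Upper bounds for the discrepancy of boxes and polytopes are proved in [12, 13], and are transferred to arbitrary distributions in [14]. Applied to the problem of [3], these methods give the error $N^{-1}(\ln N)^{m-1/2}$, where $m$ is the dimension of the random vector. For two-colorings and boxes, the exponent was recently shown to be sharp, in the plane by Wei [15] and in higher dimensions by Wengiel [16] and Lei [17]. The related small ball problem for the Brownian sheet was solved in [18]. Lower bounds for the worst distribution with unrestricted nodes are studied in [19].

In this article we find the exact worst-case order for every instance of the bilevel problem, for absolutely continuous distributions and scenarios taken from the support. It is governed by an integer $\kappa$ that measures how many independent switches of the Follower's reply the Leader can cause and feel at the same time. This integer is at most the number of the Leader's variables, however large $m$ is. The resulting convergence theorem contains that of [3] as a special case. The exponent for boxes is not claimed as new. Our contribution is the invariant $\kappa$ and the matching bounds for the generally nonconvex events of the bilevel problem.

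Section 1 states the problem. Section 2 introduces $\kappa$ and describes the level sets of the loss function. Section 3 constructs the approximation and proves its convergence. Section 4 shows that the number of scenarios is optimal. Section 5 applies the results to a taxation model.

## 1. STATEMENT OF THE PROBLEM

Let $U\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty bounded polyhedra, and let $X$ be a random vector in $\mathbb R^m$ with distribution $P$. Given a strategy $u\in U$ and a realization $x$, the Follower's optimal set and the Leader's loss are

$$Y^*(u,x)\triangleq\operatorname{Arg}\min_{y\in Y}(A_2u+x)^\top y,\qquad \Phi(u,x)\triangleq\min_{y\in Y^*(u,x)}(f+Cu)^\top y .$$

For a distribution $Q$ on $\mathbb R^m$ and a level $\alpha\in(0,1)$, put

$$q_Q(u,\alpha)\triangleq c_1^\top u+\min\{\varphi\mid Q\{\Phi(u,\cdot)\le\varphi\}\ge\alpha\},\qquad \psi_Q(\alpha)\triangleq\min_{u\in U}q_Q(u,\alpha).\tag{1}$$

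The Leader's problem is (1) with $Q=P$. An *$N$-scenario approximation* is problem (1) for a distribution $Q$ with at most $N$ atoms, all lying in the support of $P$. We measure its accuracy by the distance between the probability functions:

$$d(P,Q)\triangleq\sup_{u\in U,\ \varphi\in\mathbb R}\big|P\{\Phi(u,\cdot)\le\varphi\}-Q\{\Phi(u,\cdot)\le\varphi\}\big|.$$

For $N\ge2$, put

$$\varepsilon_1(N)\triangleq\frac1N,\qquad \varepsilon_k(N)\triangleq\frac{(\ln N)^{k-1/2}}N\quad(k\ge2).$$

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $U,Y,A_2,f,C$ and on the index $k$ when it is present.

## 2. PROPERTIES OF THE PROBLEM

Let $\mathcal G$ be the set of differences of distinct vertices of $Y$, so that $\mathcal G=-\mathcal G$. We call the hyperplanes $g^\perp$, $g\in\mathcal G$, *walls*. For a vertex $v$, let $K_v$ be the cone of vectors $c$ for which $v$ minimizes $c^\top y$ on $Y$. This cone is closed and has interior points. Let $K(u,\varphi)$ be the union of the cones $K_v$ with $(f+Cu)^\top v\le\varphi$. Since $Y^*(u,x)$ is a face of $Y$,

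$$\Phi(u,x)\le\varphi\iff A_2u+x\in K(u,\varphi).\tag{2}$$

The sets $K(u,\varphi)$, $u\in U$, $\varphi\in\mathbb R$, form a finite family $\mathcal K$. For $K\in\mathcal K$, the indicator $\mathbf 1_K(c)$ is a function of the vector

$$z(c)\triangleq\big(\mathbf 1\{g^\top c\ge0\}\big)_{g\in\mathcal G}.$$

We first relate the distance $d$ to the objective function.

**Proposition 1.** *The function $q_Q$ is lower semicontinuous on $U\times(0,1)$. The minimum in* (1) *is attained, and $\psi_Q$ is nondecreasing and left continuous. If $d(P,Q)\le\delta$, then*

$$q_P(u,\alpha-\delta)\le q_Q(u,\alpha)\le q_P(u,\alpha+\delta)\quad\text{for all }u\in U,\ \alpha\in(\delta,1-\delta).\tag{3}$$

*Conversely,* (3) *implies $d(P,Q)\le2\delta$.*

*Proof.* By (2), the set $\{(u,\varphi)\mid\Phi(u,x)\le\varphi\}$ is closed for each $x$. Let $(u_j,\alpha_j)\to(u,\alpha)$. The corresponding quantiles $\varphi_j$ are bounded. If $\varphi$ is one of their limit points, Fatou's lemma gives $Q\{\Phi(u,\cdot)\le\varphi\}\ge\alpha$. Hence $q_Q$ is lower semicontinuous. As $U$ is compact, the minimum is attained and $\psi_Q$ is lower semicontinuous. Being nondecreasing, it is left continuous.

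Inequalities (3) follow from the definition of a quantile. If the $P$- and $Q$-probabilities of an event $\{\Phi(u,\cdot)\le\varphi\}$ differ by more than $2\delta$, then (3) fails when $\alpha$ is their arithmetic mean. □

To define $\kappa$, consider a finite set $\mathcal A$ of hyperplanes in an affine space $E$. Let $F$ be a function that is constant on each *chamber*, that is, on each component of the complement of these hyperplanes. A *frame of length $j\ge0$* consists of a point $c_0\in E$ and direction vectors $a_1,\dots,a_j$ such that $c_0+\operatorname{span}\{a_i\}$ lies in no hyperplane of $\mathcal A$. For small $\eta>0$, consider the points

$$c(s)\triangleq c_0+\sum_{i=1}^js_i\eta^ia_i,\qquad s\in\{-1,1\}^j .$$

The side of a hyperplane $\{c\mid g^\top c=\tau\}$ containing $c(s)$ is given by the first nonzero number among

$$g^\top c_0-\tau,\quad s_1g^\top a_1,\quad\dots,\quad s_jg^\top a_j.$$

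This side does not depend on $\eta$, and it depends on at most one sign $s_i$. Put

$$\Delta F\triangleq\sum_ss_1\cdots s_j\,F(c(s)).$$

Let $L\triangleq A_2\operatorname{span}(U-U)$ be the space of shifts of the Follower's coefficients that the Leader can produce. Let $r$ be the dimension of the orthogonal projection of $Y$ onto $L$. Then $r\le\min\{\dim U,\dim Y\}$, and the restrictions to $L$ of the forms $g\in\mathcal G$ span a space of dimension $r$.

**Definition.** The *order* $\kappa$ of the problem is the greatest length of a frame in $\mathbb R^m$, taken with respect to the walls and with all $a_i\in L$, such that $\Delta\mathbf 1_K\ne0$ for some $K\in\mathcal K$.

**Proposition 2.** *We have $\kappa\le r$. Equality holds if, for some $u\in U$, all minimizers of $(f+Cu)^\top y$ on $Y$ have the same projection onto $L$.*

*Proof.* If $\Delta\mathbf 1_K\ne0$, then each $s_i$ determines the side of some wall $g_i^\perp$. Thus $g_i^\top a_j=0$ for $j<i$ and $g_i^\top a_i\ne0$. The restrictions of the $g_i$ to $L$ are therefore independent, and $\kappa\le r$.

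For the second assertion, let $K\in\mathcal K$ be the union of the cones of the minimizing vertices, and let $v$ be one of these vertices. Choose $x\in\operatorname{int}K_v$ outside the walls, and put $E=x+L$. If $v'$ is another minimizing vertex, then $c^\top(v'-v)=x^\top(v'-v)>0$ on $E$. Hence $K\cap E=K_v\cap E$.

This polyhedron has interior points in $E$, and its lineality space has codimension $r$ in $L$. So it has a chain of faces $G_0\subset\dots\subset G_r=K\cap E$ whose dimensions increase by one. Choose $c_0\in G_0$, and choose $a_i$ so that $c_0+a_i$ lies in the relative interior of $G_i$. The $a_i$ span $L$ modulo the lineality space, on which all $g\in\mathcal G$ vanish, so we obtain a frame.

If all $s_i=1$, then $c(s)\in K$ by convexity. If $i$ is the first index with $s_i=-1$, then $c(s)$ violates a defining inequality that is tight on $G_{i-1}$ but not on $G_i$. Thus $\Delta\mathbf 1_K=1$. □

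The inequality can be strict. If $U=Y=[0,1]^m$, $A_2=-I$, and $C=0$, then $r=m$, whereas $\kappa$ is the number of nonzero entries of $f$. Indeed, each $K\in\mathcal K$ depends only on the signs of the corresponding coordinates, and one of these sets is an orthant in them.

The next lemma is a form of a theorem of Varchenko and Gelfand [20]. We prove it in the form that we need. Let $z_H$ be the indicator of a chosen side of $H\in\mathcal A$.

**Lemma 1.** *Let $k\ge-1$. If $\Delta F=0$ for all frames of length greater than $k$, then on the chambers $F$ is a polynomial of degree at most $k$ in the functions $z_H$. Degree $-1$ means that $F=0$.*

*Proof.* We use induction on $|\mathcal A|$, for all $E$ and $k$ at once. The cases $k=-1$ and $\mathcal A=\varnothing$ are clear. Otherwise, fix $H\in\mathcal A$ and let $F_H$ be the jump of $F$ across $H$. It is constant on the chambers cut out in $H$ by the other hyperplanes.

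Given a frame in $H$, append a vector pointing to the chosen side of $H$. The result is a frame in $E$, and $\Delta F$ on it equals $\Delta F_H$ on the original frame. By induction, $F_H$ is the restriction to $H$ of a polynomial $p$ of degree at most $k-1$ in the functions $z_{H'}$, $H'\ne H$.

The function $F'=F-z_Hp$ has no jump across $H$, so it is constant on the chambers of $\mathcal A\setminus\{H\}$. Take a frame for $\mathcal A\setminus\{H\}$ of length $j>k$. A small perturbation of $a_j$ makes it a frame for $\mathcal A$ and changes no side relative to $H'\ne H$. On this frame $\Delta F=0$ by hypothesis. Also $\Delta(z_Hp)=0$, because each monomial depends on at most $k$ signs. Hence $\Delta F'=0$, and the induction hypothesis applies to $F'$. □

Define the *type* of $x$ to be $\Omega(x)\triangleq\{z(x+A_2u)\mid u\in\operatorname{aff}U\}$. There are finitely many types. The points of a given type form a Borel set, since it is a Boolean combination of projections of sets defined by linear inequalities. For $k\ge1$, let $\mathcal R_k$ be the class of sets

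$$\{x\mid\Omega(x)=\Omega,\ g_1^\top x\ge\tau_1,\dots,g_k^\top x\ge\tau_k\},\qquad g_i\in\mathcal G,\quad\tau_i\in[-\infty,\infty),$$

and put $d_k(P,Q)\triangleq\sup_{R\in\mathcal R_k}|P(R)-Q(R)|$. We leave aside the trivial case in which $Y$ is a single point.

**Proposition 3.** *Let $k\ge1$. Suppose that either $k\ge r$, or $k\ge\kappa$ and $P$ is absolutely continuous. Then $d(P,Q)\lesssim d_k(P,Q)$ for every $Q$.*

*Proof.* Let $k\ge r$, and fix $x$. Any $r+1$ of the affine functions $h_i(u)=g_i^\top(x+A_2u)$ satisfy a nontrivial relation $\sum\lambda_ih_i=\text{const}$ on $\operatorname{aff}U$. Consider the pattern in which $h_i\ge0$ for $\lambda_i>0$ and $h_i<0$ for $\lambda_i<0$. This pattern and its opposite cannot both occur. So some product of $r+1$ factors $z_{g_i}$ or $1-z_{g_i}$ vanishes on $\Omega(x)$.

Consequently, every monomial of degree greater than $r$ reduces on $\Omega(x)$ to monomials of lower degree. There are thus polynomials $p_{K,\Omega}$ of degree at most $k$ such that

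$$\mathbf 1_K(x+A_2u)=p_{K,\Omega(x)}\big(z(x+A_2u)\big),\qquad u\in U.\tag{4}$$

There are finitely many pairs $(K,\Omega)$. For fixed $u$, the right side of (4) is therefore a linear combination of indicators of sets in $\mathcal R_k$, and the sum of the absolute values of its coefficients is bounded. Together with (2), this proves the first case.

Now let $k\ge\kappa$. If $E=x+A_2\operatorname{aff}U$ lies in no wall, Lemma 1 applied to $E$ gives (4) whenever $x+A_2u$ is outside the walls. This identity involves only vectors from $\Omega(x)$, so the polynomial can again be chosen to depend only on $(K,\Omega)$. If $E$ lies in a wall, take the zero polynomial.

The error in (4) is bounded, and it vanishes unless $x$ lies in one of the hyperplanes $g^\top x=-g^\top A_2u$. These have $P$-measure zero. Their $Q$-measure is $\lesssim d_k(P,Q)$, because

$$\mathbf 1\{g^\top x=\tau\}=\mathbf 1\{g^\top x\ge\tau\}+\mathbf 1\{-g^\top x\ge-\tau\}-1.$$

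This proves the second case. □

**Remark 1.** If $\kappa=0$, Lemma 1 shows that $\mathbf 1_K(c+t)=\mathbf 1_K(c)$ for $t\in L$ whenever both points are outside the walls. Since $K$ is the closure of its interior, $K+L=K$. The events (2) then form a finite family. One scenario in each cell of positive probability of the partition they generate, weighted by that probability, gives $d(P,Q)=0$.

## 3. SAMPLE APPROXIMATION OF THE PROBLEM

We use the partial coloring theorem of Lovett and Meka [21, Theorem 4], with its tolerance sent to zero by compactness:

*If $b_j\in\mathbb R^{M'}$, $\lambda_j\ge0$, and $\sum_j\exp(-\lambda_j^2/16)\le M'/16$, then there is $\xi\in[-1,1]^{M'}$ such that $|b_j^\top\xi|\le\lambda_j\|b_j\|_2$ for all $j$ and $|\xi_i|=1$ for at least $M'/2$ indices $i$.*

The next proof combines it with repeated thinning, as in [14], and with the device of balancing long canonical blocks exactly, as in [22].

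**Proposition 4.** *Let $k\ge1$ and $N\ge2$. For every finitely supported distribution $P'$ there is a distribution $Q$, concentrated on at most $N$ atoms of $P'$, such that $d_k(P',Q)\lesssim\varepsilon_k(N)$.*

*Proof.* We may assume that $N\ge64$. Suppose that the current distribution has $M>N$ atoms with weights $w_i$. Call an atom *light* if $w_i\le2/M$. The number $M'$ of light atoms is at least $M/2$. Let $B$ be the number of tuples $(\Omega,g_1,\dots,g_k)$, and put $\ell=\lfloor\log_2M\rfloor+1$.

For each tuple, list the light atoms of type $\Omega$ in decreasing order of $g_1^\top x$. A *dyadic block* of a list consists of the positions $i2^j+1,\dots,(i+1)2^j$. Each atom lies in at most $\ell$ blocks, and each initial segment is a disjoint union of at most $\ell$ blocks. Reorder each block by $g_2^\top x$, take its dyadic blocks, and continue until the lists are ordered by $g_k^\top x$.

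Each light atom now belongs to at most $B\ell^{k-1}$ final lists. The light atoms of any $R\in\mathcal R_k$ form a disjoint union of at most $\ell^{k-1}$ initial segments of final lists.

Cut each final list into consecutive runs of $T=64B\ell^{k-1}$ atoms, ignoring the incomplete last run. There are at most $M'/64$ runs in all. The light atoms of each $R$ form a disjoint union of runs and a remainder of at most $\ell^{k-1}T$ atoms. At most $B(M+1)^k$ different remainders are needed.

Apply the partial coloring theorem to the restrictions of the vector $(w_i)$ to the following sets:

- each run, and the set of all light atoms, with $\lambda_j=0$;
- each remainder, with $\lambda_j=4\sqrt{\ln(64B(M+1)^k)}$.

The hypothesis holds because $M'/64+1+1/64\le M'/16$. We obtain $\xi$ with $\sum w_i\xi_i=0$ and

$$\Big|\sum_{\text{light }i\in R}w_i\xi_i\Big|\lesssim\sqrt\ell\,\frac{\sqrt{\ell^{k-1}T}}M\lesssim\frac{\ell^{k-1/2}}M .$$

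For $k=1$, a remainder has at most $64B$ atoms, so the sum is $\lesssim1/M$.

After changing the sign of $\xi$ if necessary, at least $M/8$ of its entries equal $-1$. Replace each light weight by $w_i(1+\xi_i)$. The new distribution has at most $7M/8$ atoms, and its $d_k$-distance from the old one is $\lesssim\varepsilon_k(M)$.

Repeat this step until at most $N$ atoms remain. Since $\varepsilon_k(M)\lesssim\varepsilon_k(N)\sqrt{N/M}$ for $M\ge N$, the errors sum to $\lesssim\varepsilon_k(N)$. □

Let $X_1,X_2,\dots$ be independent copies of $X$, and let $P_M$ be the empirical distribution of the first $M$ of them. Put $k=\max\{\kappa,1\}$ if $P$ is absolutely continuous, and $k=\max\{r,1\}$ otherwise. Choose sample sizes $M_N\ge N$, and let $Q_N$ be obtained from $P_{M_N}$ by Proposition 4.

**Theorem 1.** *There is a constant $\gamma$, depending only on $U,Y,A_2,f,C$, such that, with*

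$$\delta_N\triangleq\gamma\Big(\varepsilon_k(N)+\sqrt{\ln M_N/M_N}\Big),$$

*the following hold almost surely, simultaneously for all $c_1$ and all $\alpha\in(0,1)$.*

(1) *$d(P,Q_N)\le\delta_N$ for all sufficiently large $N$.*

(2) *Let $\alpha_N=\alpha-\delta_N$. If $\psi_P$ is continuous at $\alpha$, which is true for all but countably many $\alpha$, one may also take $\alpha_N=\alpha$. Let $u_N$ minimize $q_{Q_N}(\cdot,\alpha_N)$, and let $\psi_N$ be the minimum value. Then $\psi_N\to\psi_P(\alpha)$, and each limit point of $\{u_N\}$ is optimal in the Leader's problem.*

(3) *If $\psi_P$ is differentiable at $\alpha$, which is true for almost all $\alpha$, then $|\psi_N-\psi_P(\alpha)|=O(\delta_N)$.*

*In particular, $M_N=N^3$ gives $\delta_N\lesssim\varepsilon_k(N)$.*

*Proof.* The class $\mathcal R_k$ has at most $B(M+1)^k$ traces on $M$ points. By the Vapnik–Chervonenkis inequality [23, Theorem 12.5], the probability that $d_k(P,P_M)>t$ is at most $8B(M+1)^k\exp(-Mt^2/32)$. The Borel–Cantelli lemma gives, almost surely,

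$$d_k(P,P_M)\lesssim\sqrt{\ln M/M}\quad\text{for all large }M.\tag{5}$$

Assertion (1) follows from (5) and Propositions 3 and 4. By (3), for large $N$,

$$\psi_P(\alpha_N-\delta_N)\le q_P(u_N,\alpha_N-\delta_N)\le\psi_N\le\psi_P(\alpha_N+\delta_N).\tag{6}$$

The left side tends to $\psi_P(\alpha)$ by left continuity. For either choice of $\alpha_N$, the right side has the same limit. Lower semicontinuity of $q_P$ then gives $q_P(\bar u,\alpha)\le\psi_P(\alpha)$ at each limit point $\bar u$ of $\{u_N\}$. Assertion (3) also follows from (6). Finally, a monotone function has at most countably many discontinuities and is differentiable almost everywhere. □

**Remark 2.** For $M_N=N$ we have $Q_N=P_N$, the approximation of [3]. The hypothesis used there is that, for each $\varepsilon>0$, some strategy guarantees a value within $\varepsilon$ of $\psi_P(\alpha)$ with probability strictly greater than $\alpha$. This implies that $\psi_P$ is continuous at $\alpha$. So Theorem 1 contains the convergence result of [3]. The shift of the level is a standard device [6].

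**Remark 3.** The rate in Theorem 1 cannot be reached with $N$ independent, equally weighted scenarios. Take $U=Y=[0,1]$, $A_2=-1$, $f=-2$, $C=0$, and $c_1=1$, and let $X$ be uniform on $[0,1]$. Then $\psi_P(\alpha)=\alpha-2$, while $\psi_{P_N}(\alpha)+2$ is the sample $\alpha$-quantile. Its error has order $N^{-1/2}$ for every $\alpha$.

## 4. OPTIMALITY OF THE NUMBER OF SCENARIOS

**Theorem 2.** *For every instance with $\kappa\ge1$ and all $N\ge2$,*

$$\sup_P\inf_Q d(P,Q)\asymp\varepsilon_\kappa(N).$$

*Here $P$ ranges over the absolutely continuous distributions on $\mathbb R^m$, and $Q$ ranges over the distributions with at most $N$ atoms, all in the support of $P$.*

By Proposition 1, this is also the exact order of the smallest $\delta$ for which $N$ scenarios can guarantee (3) for every such $P$.

The lower bound rests on a statement about orthants. Its exponent is that of [15–18], and no priority is claimed for it. We need it for arbitrary weights, so we give a full proof. Treating one coordinate digit by digit is also the approach of [15].

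For a finitely supported signed measure $\sigma$ on $\mathbb R^k$, put $\|\sigma\|_*\triangleq\sup_y|\sigma\{p\mid p\ge y\}|$. Until the end of the proof of Proposition 5, all constants depend only on $k$.

Let $k\ge2$. A *dyadic box* in $[0,1)^{k-1}$ is a product of dyadic intervals of lengths $2^{-j_1},\dots,2^{-j_{k-1}}$. Its *shape* is $(j_1,\dots,j_{k-1})$, and its *level* is $\sum j_i$. For a box $R$, let $\chi_R$ be the product of the Haar functions of its sides, each equal to $-1$ on the left half and $1$ on the right half. These functions are orthogonal in $L_2$. Let $\mathcal H_\lambda$ be the span of those of level $\lambda$.

**Lemma 2.** *There are an integer $h\ge2k$ and a constant $\gamma_1>0$ with the following property for all large $\ell$. Let $\nu$ be a probability measure on $[0,1)^{k-1}$ such that*

$$\nu(R)=|R|\ \text{ at level }\ell,\qquad\nu(R)\le2^{\lceil i/h\rceil}|R|\ \text{ at level }\ell+i,\quad i\ge1.\tag{7}$$

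*Then there are at least $\exp(\gamma_12^\ell\ell^{k-2})$ measurable functions $\theta$ with $|\theta|\le1$ such that:*

(a) *$\int_R\theta\,d\nu=0$ for all boxes $R$ of level $\ell-h$;*

(b) *the projections onto $\mathcal H_{\ell-2k}$ of the functions $H_\theta(y)\triangleq\int_{[0,y]}\theta\,d\nu$ are at pairwise $L_2$-distances at least $\gamma_12^{-\ell}$.*

*Proof.* Put $\lambda=\ell-2k$. Let $M\asymp\ell^{k-2}$ be the number of shapes of level $\lambda$, and let $q=2^\lambda M$ be the number of boxes of that level. For these boxes, put

$$\tau_R(p)=|R|^{-1}\int_{y\ge p}\chi_R(y)\,dy,\qquad\tau=(\tau_R)_R,\qquad T\theta=\int\tau\theta\,d\nu\in\mathbb R^q .$$

By Fubini's theorem, the projection of $H_\theta$ onto $\mathcal H_\lambda$ has norm $2^{-\lambda/2}|T\theta|$.

Each $\tau_R$ is a product of tent functions, and $0\le\tau_R\le\mathbf 1_R$. Hence $|\tau|^2\le M$. Moreover, $\tau_R\ge4^{-k}$ on the concentric box with halved sides, which is a union of boxes of level $\ell$. So the matrix $G=\int\tau\tau^\top d\nu$ satisfies $\operatorname{tr}G\gtrsim M$.

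Take two shapes of level $\lambda$ at $\ell_1$-distance $2i$. The nonempty intersections of their boxes partition the cube into boxes of level $\lambda+i$. By (7), each of these has measure at most $2^{1-i/2-\lambda}$. At most $(2i+1)^{k-1}$ shapes are at distance $2i$ from a given one. Therefore

$$\operatorname{tr}G^2\le\sum_{R,R'}\nu(R\cap R')^2\le M\sum_{i\ge0}(2i+1)^{k-1}2^{1-i/2-\lambda}\lesssim M2^{-\lambda}.$$

Put $\rho_0=2^{-\lambda/2}$. Let $\Pi$ be the spectral projection of $G$ for the eigenvalues not exceeding $\Lambda^2\rho_0^2$. For a large enough constant $\Lambda\ge1$, the two trace bounds give $\operatorname{tr}\Pi G\gtrsim M$.

The set $Z=\{\Pi T\theta\mid|\theta|\le1\}$ lies in the ball of radius $\Lambda\rho_0$ about the origin. For a standard Gaussian vector $\zeta$,

$$\mathbf E\sup_{z\in Z}\zeta^\top z=\sqrt{2/\pi}\int|\Pi\tau|\,d\nu\ge\sqrt{2/\pi}\,\frac{\operatorname{tr}\Pi G}{\sqrt M}\ge2\beta\rho_0\sqrt q$$

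with a constant $\beta\in(0,1)$. If a maximal $\beta\rho_0$-separated subset of $Z$ has $\mathcal N$ points, the left side is at most $\Lambda\rho_0\sqrt{2\ln\mathcal N}+\beta\rho_0\sqrt q$. Hence $\ln\mathcal N\ge\beta'q$, where $\beta'=\beta^2/(2\Lambda^2)$. Let $\theta_1,\dots,\theta_{\mathcal N}$ be the corresponding functions. None of the constants so far depends on $h$.

It remains to secure (a). Let $S\theta$ be the vector of the integrals in (a). Its dimension is $q'\le2^{2k-h}q$. Put $\eta=\beta/(8\Lambda)$. The symmetric convex set $Z'=\{S\theta\mid|\theta|\le1\}$ is covered by at most $(1+2/\eta)^{q'}$ translates of $\eta Z'$. Fix $h$ so large that this number is at most $\exp(\beta'q/2)$.

One translate then contains $S\theta_i$ for at least $\exp(\beta'q/2)$ indices $i$, and we may assume that $i=1$ is among them. For these indices, $S(\theta_i-\theta_1)=2\eta S\theta_i'$ with $|\theta_i'|\le1$. The functions

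$$(\theta_i-\theta_1-2\eta\theta_i')/4$$

are bounded by $1$ and satisfy (a). Their images under $\Pi T$ are separated by at least $(\beta-4\eta\Lambda)\rho_0/4=\beta\rho_0/8$. This gives (b). □

We also use the upper bound of Blei, Gao, and Li [24, Theorem 1.1]:

*For $k\ge2$ and small $\varepsilon>0$, the distribution functions of the probability measures on $[0,1]^k$ can be covered by $\exp(O(\varepsilon^{-1}\ln^{k-1/2}(1/\varepsilon)))$ balls of radius $\varepsilon$ in $L_2[0,1]^k$.*

**Lemma 3.** *There are constants $\gamma_2,\Gamma>0$ with the following property. For a large integer $s$, put $D=2^ss^{k-1}$ and $\rho=2^{-s}\sqrt s$. Then there are a subspace $V\subset L_2[0,1]^k$ with $\dim V\le D$ and at least $\exp(\gamma_2D)$ functions $F_t(p)=\omega_t([0,p])$ such that:*

(a) *each $\omega_t$ is a signed measure of total variation at most $2$, and $\|F_t\|_2\le\Gamma\rho$;*

(b) *the projections $v_t$ of the $F_t$ onto $V$ are at pairwise distances at least $\gamma_2\rho$.*

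*Proof.* Put $J=\lfloor s/(2h)\rfloor$ and $\ell_j=s-hj$. Consider the tree of dyadic intervals $I\subset[0,1)$ of lengths $2^{-hj}$, $0\le j\le J$. The intervals of depth $j<J$ will be called *nodes*.

For a node $I$, let $w_I$ equal $\frac13,-1,1,-\frac13$ on the four quarters of $I$ and zero elsewhere. It is constant on each child of $I$ and is orthogonal to all polynomials of degree at most two. So $W_I(a)=\int_0^aw_I$ is supported in $I$, is affine on each child of $I$, and is orthogonal to affine functions. It follows that the functions $W_I$ are mutually orthogonal. Also, $\|W_I\|_2^2\asymp|I|^3$.

We assign probability measures $\nu_I$ on $[0,1)^{k-1}$ to the intervals, starting with Lebesgue measure at the root. At a node $I$ of depth $j$, apply Lemma 2 to $\nu_I$ with $\ell=\ell_j$, and choose $\theta_I$ uniformly at random from the resulting family. For a child $I'$ of $I$, put

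$$\nu_{I'}=(1+w_I|_{I'}\,\theta_I)\,\nu_I .$$

We check that (7) is inherited. The equality at level $\ell_{j+1}$ follows from Lemma 2(a). For a box of level $\ell_{j+1}+i$, go up $\lceil i/h\rceil$ generations, or to the root if that is nearer. There the measure of the box equals its volume, and each generation at most doubles it.

Let $I(a)$ be the interval of depth $J$ containing $a$. By telescoping, the probability measure $da\,\nu_{I(a)}(dy)$ has the distribution function

$$F(a,y)=a\,y_1\cdots y_{k-1}+\sum_IW_I(a)H_{\theta_I}(y),$$

where $H_{\theta_I}$ is formed with $\nu_I$. Let $V$ be the orthogonal sum, over all nodes, of the spaces $W_I\otimes\mathcal H_{\ell_j-2k}$, where $j$ is the depth of $I$. Then $\dim V\le J2^ss^{k-2}\le D$. The first term of $F$ is orthogonal to $V$.

Fix an element $\sum_IW_I\otimes G_I$ of $V$. Call a node *close* if the projection of $H_{\theta_I}$ is at distance less than $\gamma_12^{-\ell_j}/2$ from $G_I$. At most one choice of $\theta_I$ makes $I$ close. Since $2^{\ell_j}=2^s|I|$ and $\ell_j\ge s/2$, the conditional probability of this, given the earlier choices, is at most $\exp(-\gamma_12^{2-k}|I|D/s)$.

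The lengths of all nodes sum to $J\asymp s$, and there are at most $2^{s/2}$ nodes. A union bound over the sets of nodes shows that the close nodes have total length at least $J/2$ with probability at most $\exp(-\beta D)$, for some constant $\beta>0$. Outside this event, the squared distance between the projection of $F$ and the fixed element is

$$\gtrsim\sum_{I\text{ not close}}|I|^34^{-\ell_j}=4^{-s}\sum_{I\text{ not close}}|I|\gtrsim\rho^2 .$$

Thus, for some constant $\beta'>0$, each ball of radius $\beta'\rho$ in $V$ contains the projection of $F$ with probability at most $\exp(-\beta D)$. A maximal $\beta'\rho$-separated set of possible projections therefore has at least $\exp(\beta D)$ elements.

Finally, $\rho^{-1}s^{k-1/2}=D$. By the covering bound, for a large constant $\Gamma$ all distribution functions are covered by at most $\exp(\beta D/2)$ balls of radius $\Gamma\rho/2$. One of these balls contains at least $\exp(\beta D/2)$ of the selected functions. Subtracting one of these functions from each of them gives the $F_t$. □

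**Proposition 5.** *For $k\ge1$ and $N\ge2$ there is a finitely supported distribution $\mu$ on $[0,1]^k$ such that $\|\mu-\nu\|_*\gtrsim\varepsilon_k(N)$ for every distribution $\nu$ concentrated on at most $N$ atoms of $\mu$.*

*Proof.* The uniform distribution on $2N$ points of the diagonal gives the bound $1/(4N)$. This settles the case $k=1$ and the case of bounded $N$. Let $k\ge2$, and take the objects of Lemma 3.

Let $e_1,\dots,e_{D'}$ be an orthonormal basis of $V$. As in weighted least squares [25], draw $n'=\lceil64\Gamma^2D/\gamma_2^2\rceil$ independent points $p_i$ with density $\varrho=\sum_je_j^2/D'$. Put

$$\sigma_t=\frac1{n'\rho}\sum_i\frac{v_t(p_i)}{\varrho(p_i)}\,\delta_{p_i},\qquad\widehat F_t=\frac1{n'}\sum_i\frac{F_t(p_i)}{\varrho(p_i)}\sum_je_j(p_i)\,e_j ,$$

where $\delta_p$ is the unit mass at $p$. Then

$$\int F_{t'}\,d\sigma_t=\frac{\langle v_t,\widehat F_{t'}\rangle}{\rho},\qquad\mathbf E\widehat F_t=v_t,\qquad\mathbf E\|\widehat F_t-v_t\|_2^2\le\frac{D'}{n'}\|F_t\|_2^2\le\frac{\gamma_2^2\rho^2}{64}.$$

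The expected total variation of $\sigma_t$ is $\|v_t\|_1/\rho\le\Gamma$. By Markov's inequality, the points can be fixed so that, for at least half of the indices $t$, the total variation of $\sigma_t$ is at most $4\Gamma$ and $\|\widehat F_t-v_t\|_2\le\gamma_2\rho/4$. Keep only these indices.

On the signed measures carried by the points $p_i$, define the seminorm $[\sigma]=\max_t|\int F_t\,d\sigma|$. Since $\int F_t\,d\sigma=\int\sigma\{p\ge y\}\,\omega_t(dy)$, we have $[\sigma]\le2\|\sigma\|_*$. Moreover, $[\sigma_t]\le\Gamma(\Gamma+\gamma_2)\rho$, and for $t\ne t'$,

$$2[\sigma_t-\sigma_{t'}]\ge\rho^{-1}\langle v_t-v_{t'},\widehat F_t-\widehat F_{t'}\rangle\ge\gamma_2^2\rho/2 .$$

Suppose that every distribution on these points can be approximated on at most $N$ of its atoms with $\|\cdot\|_*$-error at most $\gamma_2^2\rho/(128\Gamma)$. Apply this to the normalized positive and negative parts of $\sigma_t$. We obtain signed measures $\sigma_t'$ with at most $2N$ atoms and $[\sigma_t-\sigma_t']\le\gamma_2^2\rho/16$.

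The $\sigma_t'$ are $\gamma_2^2\rho/8$-separated and lie in a ball of radius $\lesssim\rho$. By the volume bound, a coordinate subspace of dimension $2N$ contains at most $\Gamma_1^{2N}$ of them, where $\Gamma_1$ is a constant. Hence, if $2N\le n'$,

$$\tfrac12\exp(\gamma_2D)\le\binom{n'}{2N}\Gamma_1^{2N}\le\Big(\frac{3\Gamma_1n'}{2N}\Big)^{2N}.$$

Since $n'\lesssim D$, this is impossible when $D$ is large and $N\le\beta D$, for a small enough constant $\beta>0$. Choose the least $s$ with $\beta D\ge N$. Then $D\asymp N$, $s\asymp\ln N$, and $\rho=s^{k-1/2}/D\asymp\varepsilon_k(N)$. □

*Proof of Theorem 2.* By (5), there is an empirical distribution in the support of $P$ whose $d_\kappa$-distance from $P$ is at most $\varepsilon_\kappa(N)$. Propositions 3 and 4 then give the upper bound.

For the lower bound, take $K=K(u,\varphi)$ and a frame $(c_0;a_1,\dots,a_\kappa)$ with $\Delta\mathbf 1_K\ne0$. Put $F^*(s)=\mathbf 1_K(c(s))$. Increase $\varphi$ slightly so that $K$ is unchanged and no vertex has loss exactly $\varphi$. Then $K(u',\varphi)=K$ for all $u'$ near $u$. In particular, this holds near some point $u_0$ of the relative interior of $U$. Choose $b_j\in\operatorname{span}(U-U)$ with $A_2b_j=a_j$.

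Let $\mu$, with atoms $p_i$, be given by Proposition 5 for $k=\kappa$. Choose a finite set $\mathcal Y\subset\mathbb R^\kappa$ with the following properties:

- the sets $\{p\mid p>y\}$, $y\in\mathcal Y$, give all traces of the orthants $\{p\mid p\ge y'\}$ on the atoms;
- no coordinate of a point of $\mathcal Y$ equals the corresponding coordinate of an atom;
- $\mathcal Y$ is closed under replacing any coordinate by $2$.

Define scenarios and strategies by

$$x_i=c_0-A_2u_0+\sum_j\eta^jp_{ij}a_j,\qquad u(y)=u_0-\sum_j\eta^jy_jb_j .$$

For small $\eta$, every $u(y)$ with $y\in\mathcal Y$ lies in $U$ and satisfies $K(u(y),\varphi)=K$. Also, the point

$$A_2u(y)+x_i=c_0+\sum_j\eta^j(p_{ij}-y_j)a_j$$

lies in the chamber of $c(s)$ with $s=\operatorname{sign}(p_i-y)$. The $x_i$ are distinct, since the $a_j$ are independent by the proof of Proposition 2. As chambers are open, there are disjoint closed balls $B_i$ centered at the $x_i$ such that

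$$\mathbf 1\{\Phi(u(y),x)\le\varphi\}=F^*(\operatorname{sign}(p_i-y)),\qquad x\in B_i,\quad y\in\mathcal Y.\tag{8}$$

Let $P$ spread the mass $\mu\{p_i\}$ uniformly over $B_i$. Given $Q$ with at most $N$ atoms in the support of $P$, put $\nu\{p_i\}=Q(B_i)$.

For $T\subset\{1,\dots,\kappa\}$, let $y^T$ be obtained from $y$ by replacing the coordinates in $T$ by $2$. Then

$$\sum_T(-1)^{|T|}F^*(\operatorname{sign}(p_i-y^T))=\Delta\mathbf 1_K\cdot\mathbf 1\{p_i>y\}.$$

Indeed, if $p_{ij}<y_j$ for some $j$, the terms cancel in pairs. Otherwise, the sign vectors run through $\{-1,1\}^\kappa$.

Integrate this identity with respect to $\mu-\nu$ and use (8). Since $\Delta\mathbf 1_K$ is a nonzero integer, we obtain $\|\mu-\nu\|_*\le2^\kappa d(P,Q)$. Proposition 5 completes the proof. □

## 5. THE PROBLEM OF DETERMINING TAX RATES

Consider the taxation model of [3], extended to several rates. A Manufacturer chooses an output vector $y$ from a bounded polyhedron $Y\subset\mathbb R^m$ with nonempty interior. Product $i$ has price $\pi_i>0$ and random unit cost $X_i$. The products are divided into $n$ nonempty groups, and the State taxes the revenue from group $j$ at the rate $u_j\in[0,1]$.

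Let the entry $(i,j)$ of $A_2$ equal $\pi_i$ if product $i$ belongs to group $j$, and zero otherwise. The Manufacturer minimizes $(A_2u+x-\pi)^\top y$, and the loss of the State is $-(A_2u)^\top y$. After replacing $X$ by $X-\pi$, this is problem (1) with $c_1=0$, $f=0$, and $C=-A_2$.

The columns of $A_2$ are independent, so $r=n$. For almost every $u$, the linear form with coefficients $u$ has a unique maximizer on the polytope $A_2^\top Y$. All minimizers of the loss then have the same projection onto $L$, and Proposition 2 gives $\kappa=n$.

Thus, in the worst case over absolutely continuous distributions, the number of scenarios necessary and sufficient for a small accuracy $\delta$ in (3) has order

$$\delta^{-1}\quad\text{for }n=1,\qquad\qquad\delta^{-1}\ln^{n-1/2}(1/\delta)\quad\text{for }n\ge2.$$

The number of products affects only the constants. The model of [3] is the case $n=1$. There, by the central limit theorem, an unreduced independent sample generally needs at least of order $\delta^{-2}$ scenarios.

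## CONCLUSION

We have extended the convergence theorem of [3] to reduced weighted samples, whose error at almost every reliability level is inversely proportional to the number of scenarios up to logarithms. For every instance with bounded feasible sets, we have found the exact worst-case accuracy of $N$-scenario approximations of the probability function under absolutely continuous distributions. It is determined by the order $\kappa$.

The lower bound concerns scenarios from the support that serve all strategies and all levels at once. A particular distribution, or the optimal value at a single level, may require fewer scenarios. We have not estimated how the constants grow with the size of the instance, and we have not determined the exact order when scenarios may lie outside the support.
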